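# The second-order cost of Euclidean hub-and-spoke networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that hubs with no fixed costs serve uniform demand in a convex planar region of area $A$, and that they are joined by a Steiner tree, a minimum spanning tree, or a travelling salesman tour. If backbone length and local transportation have weights $\phi$ and $\psi$, the optimal cost is known to be asymptotic to $A\sqrt{\phi\psi}$ as $\phi/\psi\to0$. In this paper we study the remainder in this formula for a fixed region. We show that it is always $o(\phi)$, so that the expected boundary term is absent. We then prove a lower bound: unless the region is a disc or a stadium, the remainder eventually exceeds $\phi(\phi/\psi)^{p}$ for every $p>0$. For these regions it is therefore not proportional to any power. For discs and stadiums it is $\mathcal O(\phi^{3/2}\psi^{-1/2})$.

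## 1 Introduction

A hub-and-spoke network balances the length of its backbone against the distance from customers to hubs. Carlsson and Jia [5] model this trade-off in a planar region $R$ of area $A$. Without fixed costs, their problem is

$$\mathrm{OPT}=\inf_{X}\ \phi\,\mathrm{BBN}(X)+\psi\,\mathrm{FW}(X,R),\qquad \mathrm{FW}(X,R)=\int_R d(x,X)\,dx, \tag{1}$$

where $X$ ranges over finite subsets of $R$ and $\mathrm{BBN}(X)$ is the length of the backbone. For Steiner, MST, and TSP backbones, they show that an Archimedean spiral costs $(1+o(1))A\sqrt{\phi\psi}$ as $\phi/\psi\to0$. Their lower bound is $A\sqrt{\phi\psi}-\frac38\sqrt{\pi A}\,\phi$.

We ask how far these bounds can be improved. The natural order of the remainder

$$\Delta=\mathrm{OPT}-A\sqrt{\phi\psi}$$

is $\phi$, which is the cost of one extra circuit of the boundary. In a square, for example, parallel rows must turn at two sides, and concentric rows must turn along the diagonals. It turns out that this loss can always be avoided, but usually only just.

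A *stadium* is the set of points within a given positive distance of a segment. We count discs as stadiums.

**Theorem 1.** *Fix a compact convex region $R$ with nonempty interior, and let $\mathrm{BBN}\in\{\mathrm{Steiner},\mathrm{MST},\mathrm{TSP}\}$. As $\phi/\psi\to0$:*

*(a) $\Delta=o(\phi)$.*

*(b) If $R$ is not a stadium, then for every $p>0$ we eventually have $\Delta\ge\phi\,(\phi/\psi)^{p}$.*

*(c) If $R$ is a stadium, then $|\Delta|=\mathcal O(\phi^{3/2}\psi^{-1/2})$.*

Parts (a) and (b) limit each other. Outside the class of stadiums, (a) cannot be improved by any power, and (b) cannot be improved to $\Delta\ge c\phi$. Part I gives the constructions for (a) and (c), and Part II proves (b). Three technical lemmas are proved in the Supplement.

### Related work

The leading term of (1) appears in [5, 6]. With a Steiner backbone, (1) is the penalized form of the average-distance problem of Buttazzo, Oudet, and Stepanov [3], whose first-order asymptotics are due to Mosconi and Tilli [13]. Tilli [14] showed that suitable smooth curves are exactly optimal for their own tubular neighborhoods. Lemma 2 below is the tube inequality behind these results, with its error terms retained.

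For a fixed density of hubs in a large square, Chen and Xie [7] recently found the leading term with a TSP backbone. Their lower bound has a constant remainder, and their upper bound has a remainder of boundary order. For (1) in a general convex region, we know of no earlier upper bound below boundary order and no positive lower bound on $\Delta$.

Our tools come from the theory of the eikonal equation $|\nabla u|=1$. Ambrosio, De Lellis, and Mantegazza [1] discovered that microstructure can lower a cost that charges gradient jumps by a power greater than three, and Lemma 4 adapts their idea. The parabolic transition in Section 4.1 is the shape of a dislocation in a smectic liquid crystal [8].

In Part II we use the entropies of [9, 12] and two-sided comparison with cones, as in [4]. We also use a structure theorem of Goldman, Merlet, Pegon, and Serfaty [10], which extends [11] to unoriented fields. The energies in [9–12] contain a bending term, and they bound entropy production directly. Problem (1) has no bending term, so we need a different estimate (Lemma 8) and an induction on scales.

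### Notational conventions

We write $|\cdot|$ for area as well as for the Euclidean norm, $N_r(\cdot)$ for an $r$-neighborhood, and $\operatorname{avg}_B$ for an average over $B$. For a square or disc $Q$, the set $kQ$ is its concentric dilate. *Unit squares* and *dyadic squares* belong to the standard grids. Dyadic squares have side $\ell(Q)\ge1$. We identify $\mathbb R^2$ with $\mathbb C$. The function $k_\tau$ is a standard mollifier of radius $\tau$, and the constant $C$ may change from line to line.

## 2 The excess of a network

Put $\lambda=\sqrt{\psi/\phi}$ and $\Omega=\lambda R$. Dilating by $\lambda$ gives

$$\Delta=\frac{\phi}{\lambda}E_\lambda,\qquad E_\lambda=\inf_X\{\mathrm{BBN}(X)+\mathrm{FW}(X,\Omega)\}-|\Omega|.$$

The three parts of Theorem 1 say, respectively, that $E_\lambda=o(\lambda)$, that $E_\lambda\ge\lambda^\beta$ eventually for each $\beta<1$, and that $E_\lambda=\mathcal O(1)$.

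For a tree or closed curve $T$, let

$$E(T)=\operatorname{length}(T)+\int_\Omega d(x,T)\,dx-|\Omega|.$$

We have $\mathrm{Steiner}\le\mathrm{MST}\le\mathrm{TSP}$, hubs may be placed densely along a curve, and projection onto $\Omega$ increases neither cost. Hence $E_\lambda\le E(T)$ for every closed curve $T$. Also, $E_\lambda$ is at least the infimum of $E(T)$ over embedded polygonal trees in $\Omega$.

**Lemma 2.** *Let $T$ be a finite tree drawn with piecewise $C^1$ edges, which may cross or overlap. Let $n(x,r)$ count the components of the part of the abstract tree that is drawn in $\bar B(x,r)$. With $d=d(x,T)$, define*

$$\operatorname{ex}(x)=\int_0^1(n(x,r)-1)_+\,dr+\mathbf 1_\Omega\,(d-1)_++\mathbf 1_{\Omega^c}\,(1-d)_+ .$$

*Then $E(T)=\int_{\mathbb R^2}\operatorname{ex}-\pi/3$. In particular, $E_\lambda\ge-\pi/3$.*

*Proof.* Root $T$ at $o$, and let $t_y$ be the unit tangent at $y$ pointing away from $o$. For almost every $r$, each component either contains $o$ or starts at a unique point where $T$ enters the disc. The area formula gives

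$$\int_0^1n(x,r)\,dr=(1-|x-o|)_++\int_T\mathbf 1_{|x-y|<1}\Big(t_y\cdot\frac{x-y}{|x-y|}\Big)_+ds(y). \tag{2}$$

The first term integrates over $x$ to $\pi/3$, and the kernel in the second integrates to $1$. Since $\int_0^1\min\{n,1\}\,dr=(1-d)_+$, we have $\operatorname{ex}=\int_0^1n\,dr+\mathbf 1_\Omega(d-1)$. Integrating proves the claim. □

The lemma applies to a closed curve after cutting it at one point.

# Part I: Upper bounds

## 3 From phase functions to tours

Our tours follow the even levels of a *phase* whose gradient has length close to one. Deviations from unit length cost only their square.

**Lemma 3.** *Let $\Omega$ be a convex body and $Z$ a union of $N\ge1$ unit squares. Let $F:\Omega\setminus Z\to\mathbb R$ equal $-1$ on $\partial\Omega\setminus Z$, and suppose that its zero set contains no closed curve. Suppose also that each unit square $Q\not\subset Z$ meeting $\Omega$ admits a function $f\in C^{1,1}(9Q)$ with*

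$$F=\sin(\pi f/2)\ \text{ on }(9Q\cap\Omega)\setminus Z,\qquad |\nabla^2f|\le\tfrac1{100},\qquad \big||\nabla f|-1\big|\le\xi_Q\le\tfrac1{100}.$$

*Then some closed curve $T$ satisfies $E(T)\le C(N+\sum_Q\xi_Q^2)$, where $C$ is absolute.*

*Proof.* Discard the squares of $Z$ that miss $\Omega$. Surround each remaining one by a concentric disc of generic radius in $(1,2)$. Outside these discs, the zero set consists of finitely many arcs that end on the circles.

Take the boundary of the part of $\{F>0\}$ outside the discs, and add two copies of each circle. This graph has even degrees and at most $N$ components. Following $\pm\nabla f$ shows that every point of $\Omega$ is within distance $C$ of it. We can therefore connect it with fewer than $N$ doubled segments of length at most $C$. Let $T$ be an Euler tour, cut at a point on a circle.

The $20$-neighborhood of the circles and added segments has area at most $CN$. By (2), it contributes at most $CN$ to $\int\operatorname{ex}$.

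Any other point $x$ with $\operatorname{ex}(x)>0$ lies in $3Q$ for a square $Q$ as in the statement. Put $s=d(f(x),2\mathbb Z)$ and $\xi=\xi_Q$. Each level of $f$ is a graph of small curvature, so it meets a disc of radius $r<1$ in at most one arc. Consequently:

- We have $n(x,r)\le2$, with equality only if $r\ge(2-s)/(1+\xi)$.
- If $x\in\Omega$, steepest descent of $s$ gives $d(x,T)\le s/(1-\xi)$.
- If $x\notin\Omega$, a shortest segment from $x$ to $T$ crosses $\partial\Omega$ at a point $y$ where $f$ is odd. Thus $d(x,T)\ge|x-y|+1/(1+\xi)$.

It follows that $\operatorname{ex}(x)\le C\xi$, and that $\operatorname{ex}(x)=0$ unless $s\ge1-C\xi$. The latter condition holds on a subset of $3Q$ of area at most $C\xi$. Lemma 2 completes the proof. □

## 4 Two constructions

In both constructions $F=\sin(\pi\vartheta/2)$, where the phase $\vartheta$ takes values in $\mathbb R/4\mathbb Z$.

### 4.1 The case of a stadium: a double spiral

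*Proof of Theorem 1(c).* Write $\Omega=\{t\le\rho\}$, where $t=d(\cdot,I)$ and $I$ is a horizontal segment whose right endpoint is the origin. Let $H$ be smooth, with $H=0$ on $(-\infty,-1]$ and $H=1$ on $[1,\infty)$. In coordinates $(x,y)$, put

$$\vartheta=-1+bt+4H\Big(\frac y{w(x)}\Big),\qquad b=\frac{4\lfloor\rho/4\rfloor}{\rho},\qquad w(x)=\sqrt{\frac{x(\rho-x)}\rho}.$$

The last term of $\vartheta$ is taken to be $0$ modulo $4$ outside the ellipse $\{0<x<\rho,\ |y|<w(x)\}$. Let $Z$ consist of the unit squares within a large constant distance of $(\rho,0)$ or of an endpoint of $I$.

Off $Z$, we have $\vartheta=-1$ on $I\cup\partial\Omega$. Across $I$ we use $f=-1+by$, and elsewhere we use a real lift of $\vartheta$. Away from the ellipse, $\xi_Q\le4/\rho$.

Near the ellipse, put $m=\min\{x,\rho-x\}$. Then $w$ is comparable to $\sqrt m$, and $\nabla t=(1+\mathcal O(1/m),\mathcal O(m^{-1/2}))$. The last term of $\vartheta$ has gradient $(\mathcal O(1/m),\mathcal O(m^{-1/2}))$ and Hessian $\mathcal O(1/m)$. Hence $\xi_Q=\mathcal O(1/m)$, and

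$$\sum_Q\xi_Q^2\le C|\Omega|\rho^{-2}+C\sum_{m\ge1}m^{-3/2}=\mathcal O(1).$$

A closed zero curve would avoid $I\cup Z\cup\partial\Omega$. If it enclosed $I$, the phase would wind once along it, although the phase is constant on it. Otherwise the phase would have a critical point inside it. Both are impossible, so Lemma 3 applies. □

### 4.2 The case of a general convex region: splitting creases

Call a continuous function $u$ on $R$ *creased* if it is affine with unit gradient on each component of the complement of finitely many segments. These segments, the *creases*, may meet each other and $\partial R$ only at their endpoints, the *vertices*. Define

$$J(u)=\sum_{\text{creases}}\text{length}\times|\text{jump of }\nabla u|^4 .$$

**Lemma 4.** *Every creased function can be changed in a compact subset of the interior of $R$ to a creased function with arbitrarily small $J$.*

*Proof.* We treat each crease separately. Place it on the horizontal axis and let $L$ be its length. After changing the sign of $u$ if necessary, the gradient is $e^{i\theta}$ above it and $e^{-i\theta}$ below it, with $0<\theta<\pi$. Fix a small $\alpha>0$. Call a segment of this crease *active* if its current angle satisfies $\alpha<\theta<\pi-\alpha$.

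On an active base of length $r$, erect the triangle whose left and right sides have directions $\theta-\alpha/2$ and $\theta+\alpha/2$. Split it by the line through its apex in direction $\theta$. Keep the value of $u$ at the apex, and use gradient $e^{i(\theta-\alpha)}$ on the left part and $e^{i(\theta+\alpha)}$ on the right part. Each new crease bisects the adjacent gradients, so $u$ remains continuous. Reflect the construction below the axis.

The six new creases have length at most $r/\sin\alpha$ and jump at most $2\alpha$. They contribute at most $Cr\alpha^3$ to $J$.

The base now has two parts, with angles $\theta\pm\alpha$. The mean upper gradient along it has horizontal component $\cos\theta$, because the endpoint values are unchanged. Its component along $e^{i\theta}$ is $\cos\alpha$. Its vertical component is therefore

$$\sin\theta-\frac{1-\cos\alpha}{\sin\theta}.$$

Thus the integral of $\sin\theta$ along the original crease drops by at least $r(1-\cos\alpha)$. This integral lies in $[0,L]$. However often we repeat the operation, the bases used have total length at most $CL/\alpha^2$, and the creases off the axis contribute at most $CL\alpha$.

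In each round, divide the middle half of every active segment into equal bases. Make them so short that the triangles have disjoint interiors and lie where $u$ is currently affine. Each round uses half of the active length, so after finitely many rounds that length is at most $\alpha L$. Inactive segments have jump at most $2\alpha$. The final contribution to $J$ is at most $CL\alpha$. □

*Proof of Theorem 1(a).* Fix a large $h$. Inscribe a polygon $P$ in $R$, using support points in many equally spaced directions. We can arrange that all normals along the open arc cut off by a side are within $h^{-2}$ of that side's normal. Extend $d(\cdot,\partial P)$ affinely from $P$ over each cap. Lemma 4 turns this into a creased function $u$ with $J(u)\le1/h$.

Now let $\lambda\to\infty$. Below, $C$ depends only on $R$, while $\mathcal O(\cdot)$ and $o(\cdot)$ may also depend on $h$ and $u$.

*The interior.* Let $u_\lambda(x)=\lambda u(x/\lambda)$, with vertices $x_j$. Away from the vertices, continue it affinely across $\partial\Omega$. Put

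$$\vartheta_0=k_1*u_\lambda+\frac2\pi\sum_j\arg(x-x_j)\pmod 4 .$$

Put into $Z$ the unit squares within distance $20$ of a crease whose jump exceeds a small absolute constant. Add those within distance $K$ of a vertex. We choose $K$, independently of $\lambda$, so that for every remaining square, $20Q$ meets at most one crease and the sum of arguments has first and second derivatives below $h^{-2}$ on $20Q$.

Near a crease with jump $j$, the gradient of $k_1*u_\lambda$ lies on the chord joining the two unit gradients. Its length is at least $1-j^2$, and its derivative is at most $Cj$. The arguments contribute $\mathcal O(\log\lambda)$ to $\sum\xi_Q^2$. So far, then,

$$N+\sum\xi_Q^2\le C\lambda J(u)+\mathcal O(\log\lambda).$$

*The boundary.* Let $\Omega'$ be the union of the discs of radius $h^2$ in $\Omega$. Their centers form a convex set containing a copy of $\Omega$ scaled by $1-\mathcal O(1/\lambda)$. Hence $\Omega\setminus\Omega'$ lies within distance $\mathcal O(1)$ of $\Omega'$, and Steiner's formula shows that its area is $\mathcal O(1)$. It suffices to serve $\Omega'$.

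Let $t$ be the signed distance from $\partial\Omega'$, positive inside. Cut $\{0\le t\le h\}$ by normal segments into collars of length comparable to $h^2$. Call a collar *ordinary* if its $20$-neighborhood avoids $Z$ and the creases and satisfies $|\nabla\vartheta_0-\nabla t|\le3h^{-2}$. Since $\Omega'/\lambda\to R$, and limits of normals are normals, all but $o(\lambda)$ collars are ordinary. Add to $Z$ all squares within distance $20$ of a dividing segment or of a collar that is not ordinary.

Near an ordinary collar, $g=\vartheta_0-t+1$ has a real lift with $|g|\le C$ and $|\nabla g|+|\nabla^2g|\le Ch^{-2}$. There we set

$$\vartheta=\vartheta_0-\chi(t/h)\,g,$$

where $\chi$ is smooth, equals $1$ on $(-\infty,0]$, and vanishes on $[1/2,\infty)$. Elsewhere we set $\vartheta=\vartheta_0$. Then $\vartheta=-1$ on $\partial\Omega'\setminus Z$, and the correction has first and second derivatives at most $C/h$. Each ordinary collar adds at most $Ch$ to $N+\sum\xi_Q^2$, and there are at most $C\lambda/h^2$ collars.

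*Closed curves.* Every component of $Z$ contains a vertex or meets $\partial\Omega'$. A closed zero curve that encloses a point of $Z$ therefore encloses a vertex. The phase then winds along it once for each enclosed vertex, which is impossible. A closed zero curve enclosing no point of $Z$ would enclose a critical point, which is also impossible.

Lemma 3 gives $\limsup E_\lambda/\lambda\le C/h$. Since $h$ is arbitrary and $E_\lambda\ge-\pi/3$, the result follows. □

# Part II: Lower bounds

## 5 Layouts and zero-states

Let $T$ be an embedded polygonal tree in a convex body $\Omega$. Its *layout* is

$$\Sigma=T\cup\{x: d(x,\Omega)\in\{1,3,5,\dots\}\}.$$

From now on, $d=d(\cdot,\Sigma)$ and $\mu=\operatorname{ex}(x)\,dx$, where $\operatorname{ex}$ is that of $T$. The unit complex number $q=(\nabla d)^2$ records the unoriented normal direction of the rows. Outside $N_1(\Omega)$, it equals $(\nabla d(\cdot,\Omega))^2$.

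An *entropy* is a smooth map $\Phi:\mathbb S^1\to\mathbb R^2$ such that $\frac{d}{d\theta}\Phi(e^{i\theta})$ is parallel to $e^{i\theta}$. It is *even* if $\Phi(-v)=\Phi(v)$. A unit field $q$ on an open set $W$ is a *zero-state* if $\operatorname{div}\Phi(\sqrt q)=0$ in distributions for every even entropy.

**Theorem 5** ([10, Theorem 1.2]). *A zero-state $q$ on $W$ is locally Lipschitz outside a locally finite set $S$. For $x\notin S$, it is constant on the component of $(x+\mathbb R\sqrt{q(x)})\cap(W\setminus S)$ containing $x$. Each $a\in S$ is the center of a half-disc on which $q(x)=((x-a)/|x-a|)^2$.*

For convex $W$, this has two consequences.

**(Z1)** If $B(x,t)\subset W\setminus S$, then $|q(y)-q(x)|\le2|y-x|/t$ on that disc. Indeed, lines of constancy through $x$ and $y$ at an angle $\alpha>0$ meet within distance $|x-y|/\sin\alpha$ of $x$, and they cannot meet in the disc.

**(Z2)** Each half-disc extends along its rays, with countably many exceptions. Thus $q$ is radial about $a$ almost everywhere in $H_a\cap W$, where $H_a$ is an open half-plane with $a\in\partial H_a$. The sets $H_a\cap W$ are therefore disjoint.

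Fix a sufficiently small absolute constant $\eta>0$. Call a dyadic square $Q$ *flat* if

$$\operatorname{avg}_{9Q}|q-c|\le\eta\quad\text{for some }c\in\mathbb S^1.$$

Suppose that $q$ is a zero-state inside $9Q$. Comparing the areas of disjoint half-discs of radius $\ell(Q)$ gives the first statement below. The second holds because $q$ has mean zero on each such half-disc.

**(Z3)** The square $3Q$ contains at most $16$ points of $S$, and it contains none if $Q$ is flat.

## 6 Rigidity of layouts with small excess

We begin at bounded scales. Layouts may be translated freely.

**Lemma 6.** *Let $W$ be bounded and open, and consider layouts with $\mu_n(N_5(W))\to0$. Along a subsequence, $d_n\to d$ uniformly and in $H^1(W)$. The limit satisfies $0\le d\le1$ and $|\nabla d|=1$ almost everywhere, it is $C^1$ where $0<d<1$, and $(\nabla d)^2$ is a zero-state.*

*Proof.* See Section A of the Supplement. □

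Next we recover a phase from a layout. Write $q_s(x)=\operatorname{avg}_{B(x,s)}q$. Given a continuous square root $m$ of $q_1$, choose $\sigma(x)=\pm1$ so that $v=\sigma\nabla d$ satisfies $v\cdot m\ge0$. Put

$$z=k_\tau*\exp(i\pi\sigma d),\qquad \omega=\frac1\pi\operatorname{Im}\frac{\nabla z}{z}. \tag{3}$$

The field $\omega$ is smooth and curl-free wherever $z\ne0$.

**Lemma 7.** *For each $\epsilon\in(0,1/100)$ there are $\tau<1/4$ and $\epsilon'>0$ with the following property. Suppose that $Q$ is a flat unit square with $\mu(20Q)\le\epsilon'$, and that $m$ is a continuous square root of $q_1$ on $2Q$. Then on $Q$ we have*

$$z\neq0,\qquad \big||\omega|-1\big|\le\epsilon,\qquad |\omega-m|\le\tfrac1{50},\qquad \int_Q|\omega-v|\le\epsilon.$$

*Proof.* See Section B of the Supplement. □

Given $\epsilon$, call a dyadic square *bad* if it is not flat, or if it is a unit square with $\mu(20Q)>\epsilon'$. Our main estimate bounds entropy production linearly in a weighted count of bad squares.

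**Lemma 8.** *Fix $\gamma\in(0,1)$. Let $D$ be a disc whose radius $\rho\ge4$ is a power of two. Put*

$$\delta=\epsilon+\sum_Q(\ell(Q)/\rho)^\gamma,$$

*where the sum is over bad squares of side at most $\rho$ that meet $2D$. Rescale $D$ to the unit disc. Then there is a field $\tilde q$ such that*

$$\|\tilde q\|_{BV(D/2)}\le C,\qquad \int_{D/4}|q-\tilde q|^2\le C\delta,\qquad \Big|\int\Phi(\sqrt q)\cdot\nabla\zeta\Big|\le C\delta\|\zeta\|_{C^2}$$

*for every even entropy $\Phi$ and every $\zeta\in C_c^2(D/4)$. The constants depend only on $\gamma$ and, in the last inequality, on $\Phi$.*

*Proof.* See Section C of the Supplement. □

**Lemma 9.** *Fix $\beta\in(0,1)$, a constant $K$, and an open square $W$, and let $\ell_n\to\infty$. Consider layouts with $\mu_n(\ell_nW)\le K\ell_n^\beta$. Suppose that, for each dyadic $r\in[1,\ell_n]$, at most $K(\ell_n/r)^\beta$ squares of side $r$ in $\ell_nW$ are not flat. Then a subsequence of $q_n(\ell_n\,\cdot)$ converges in $L^1(W)$ to a zero-state.*

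*Proof.* Choose $\gamma\in(\beta,1)$ and a small $h>0$, and put $\epsilon=h^2$. Cover a given compact subset of $W$ by discs $D_k/4$, where the discs $2D_k\subset W$ have bounded overlap. Take their common radius in $[h,2h]$ and equal to a power of two divided by $\ell_n$. The corresponding numbers in Lemma 8 satisfy

$$\sum_k\delta_k\le C\epsilon h^{-2}+C\sum_{\text{dyadic }r\le2h\ell_n}\Big(\frac{\ell_n}r\Big)^\beta\Big(\frac r{h\ell_n}\Big)^\gamma+\frac{C\ell_n^\beta}{\epsilon'(h\ell_n)^\gamma}\le Ch^{-\beta}$$

for large $n$.

Patch the fields $\tilde q$ with a partition of unity. The result is bounded in $BV$ independently of $n$. Its squared $L^2$ distance from $q_n(\ell_n\cdot)$ on the compact set is at most $Ch^{2-\beta}$. Since $h$ is arbitrary, a subsequence converges strongly.

Split a test function using the same partition. Its pairing with $\operatorname{div}\Phi(\sqrt{q_n(\ell_n\cdot)})$ is at most $Ch\sum\delta_k\le Ch^{1-\beta}$ in absolute value. Let $n\to\infty$ and then $h\to0$. □

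## 7 Proof of the lower bound

### 7.1 Induction on scales

Fix $\beta\in(0,1)$. Put $K_0=28/\eta$ and $C_0=16(2K_0+1)^2$. Choose a power of two $M\ge K_0$ with $M^\beta\ge2C_0$.

The *children* of a dyadic square of side $\ell\ge M$ are its subsquares of side $\ell/M$. Call the square *regular* if at most $C_0$ of its children are not flat, and all of its children are flat when it is flat itself.

Consider a fixed number of dyadic squares of side $\ell$. Within them, let $b(r)$ count the squares of side $r$ that are not flat, and let $s(r)$ count the irregular ones. For $Mr<\ell$,

$$b(r)\le C_0\,b(Mr)+M^2s(Mr).$$

For $r\ge\ell/M$, the number $b(r)$ is bounded. Since $C_0\le M^\beta/2$, iteration gives

$$s(r)\le K(\ell/r)^\beta\ \text{ for }M\le r<\ell\quad\Longrightarrow\quad b(r)\le K'(\ell/r)^\beta\ \text{ for }1\le r\le\ell, \tag{4}$$

where $K'$ does not depend on $\ell$ or on the layout.

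**Theorem 10.** *There is $c>0$, depending only on $\beta$, such that every irregular square of every layout satisfies $\mu(20Q)\ge c\,\ell(Q)^\beta$.*

*Proof.* Otherwise, for each $n$, some layout has an irregular square $Q_n$ with $\mu_n(20Q_n)\le\ell(Q_n)^\beta/n$. Choose one with the smallest side $\ell_n$ in that layout. We claim that, after rescaling $Q_n$ to a fixed square $Q$ of side one, a subsequence of $q_n$ converges in $L^1(9Q)$ to a zero-state.

If $\ell_n$ has a bounded subsequence, this is Lemma 6. Suppose that $\ell_n\to\infty$. By minimality, each irregular square $Q'\subset9Q_n$ of side $r<\ell_n$ has $\mu_n(20Q')>r^\beta/n$. For a given $r$, these dilates lie in $20Q_n$ and have bounded overlap. Hence $s(r)\le C(\ell_n/r)^\beta$, and the claim follows from (4) and Lemma 9.

Consider a child $Q'$ of $Q$ whose center is at distance at least $K_0/M$ from the singular set of the limit. By (Z1), the limit stays within $14/K_0=\eta/2$ of its central value on $9Q'$. Thus $Q'$ is flat for large $n$. By (Z3), this covers all but at most $C_0$ children. If infinitely many $Q_n$ are flat, then $Q$ is flat for the limit, and it covers all children. So $Q_n$ is eventually regular, a contradiction. □

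### 7.2 The shape of the region

*Proof of Theorem 1(b).* Suppose that $E_{\lambda_n}<\lambda_n^\beta$ along a sequence $\lambda_n\to\infty$. By Lemma 2 there are layouts for $\lambda_nR$ with $\mu_n(\mathbb R^2)\le2\lambda_n^\beta$. By Theorem 10, they have at most $C(\lambda_n/r)^\beta$ irregular squares of side $r$.

Apply (4) and Lemma 9 on larger and larger squares. A subsequence of $q_n(\lambda_n\cdot)$ converges to a zero-state $q$ on the whole plane, and $q=(\nabla d(\cdot,R))^2$ outside $R$.

If a normal line of $R$ avoids $S$, then $q$ is constant along it and $\sqrt q$ is parallel to it. Two such lines cannot cross. Hence all normal lines meet $S$, except possibly those in one direction. In particular $S\ne\emptyset$. Three open half-planes cannot be disjoint, so (Z2) shows that $S$ has at most two points.

Let $h_R(\theta)$ be the support function of $R$ in direction $e^{i\theta}$. If $h_R$ is differentiable at $\theta$ and the normal line in that direction passes through $a$, then $h_R'(\theta)=a\cdot ie^{i\theta}$. There are two cases.

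- If $S=\{a\}$, then $h_R(\theta)-a\cdot e^{i\theta}$ is constant, so $R$ is a disc.
- If $S=\{a,b\}$, then $H_a=\{(x-a)\cdot\nu>0\}$ and $H_b=\{(x-b)\cdot\nu<0\}$ for a unit vector $\nu$ with $(a-b)\cdot\nu\ge0$. A normal ray with $e^{i\theta}\cdot\nu>0$ eventually enters $H_a$, so its line passes through $a$. Thus $h_R=a\cdot e^{i\theta}+r_1$ on this half-circle, and likewise $h_R=b\cdot e^{i\theta}+r_2$ on the other. Continuity at the two junctions gives $r_1=r_2$ and shows that $a-b$ is parallel to $\nu$. Hence $R$ is the $r_1$-neighborhood of $[a,b]$.

In both cases $R$ is a stadium. □

*Remark 11.* Take $\psi=1$ and $\phi=A^2/(4L^2)$. For a fixed convex region other than a stadium, and any $p>0$, every tree $T$ of length at most $L$ then satisfies

$$\mathrm{FW}(T,R)\ge\frac{A^2}{4L}+L^{-2-p}$$

when $L$ is large. The corresponding correction term in [5, Lemma 3] is negative.

## 8 Conclusions

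For convex regions with uniform demand and no fixed costs, tree and tour backbones have no cost term of boundary order. Discs and stadiums admit a remainder that is smaller by a factor $\sqrt{\phi/\psi}$. In every other convex region, $\Delta/\phi$ tends to zero more slowly than every power of $\phi/\psi$. We have not determined its exact rate, since our lower bound uses compactness and our construction is not quantified.

# Supplement

We use a standard consequence of the $BV$ chain rule [2, Theorem 3.96]. If $|\nabla V|=1$ almost everywhere and $\nabla V\in BV_{\rm loc}$, then $\operatorname{div}\Phi(\nabla V)$ is carried by the jump set of $\nabla V$. Its density with respect to length is

$$(\Phi(v^+)-\Phi(v^-))\cdot\nu=\mathcal O(|v^+-v^-|^3), \tag{5}$$

where $v^\pm$ are the traces and $\nu$ is the normal. Indeed, the diffuse part of $D^2V$ is symmetric and annihilates $\nabla V$, so the definition of an entropy cancels its contribution. At a jump, $\nu$ is parallel to $v^+-v^-$. The density therefore has the form $\int_{-\alpha}^{\alpha}a(\theta)\sin\theta\,d\theta$, where $a$ is smooth and $2\alpha$ is the angle between the traces.

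## A Proof of Lemma 6

Every layout has the following three properties.

1. The value $\operatorname{ex}(x)$ is at least $(d(x)-1)_+$ plus the measure of the set of $r\in(0,1)$ for which $\Sigma\cap\bar B(x,r)$ has more than one component.
2. The length of $\Sigma$ in $B(x,1)$ is at most $C+\mu(B(x,2))$.
3. No cycle of $\Sigma$ lies in the union of two discs of radius less than one.

For the first, a disc of radius $r<1$ meets at most one outer curve. The intersection is connected, because nearest-point projection onto that curve is continuous at distances below one, and it maps a segment from the intersection to $x$ into the intersection. If the disc also meets $T$, then $x\notin\Omega$ and $r\ge d(x,T)$, which the last term of $\operatorname{ex}$ pays for. The second property follows from (2) and the convexity of the outer curves. The third holds because the only cycles are outer curves, whose width is at least two in every direction.

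By property 1, the functions $d_n$ are locally bounded. Along a subsequence they converge locally uniformly to the distance $d$ from a closed set $\Sigma$, and $d\le1$ on $N_5(W)$. By property 2 and a packing argument, $|\{d_n<r\}\cap N_2(W)|\le Cr$. Thus $\Sigma$ has zero area in $N_2(W)$, and $|\nabla d|=1$ almost everywhere there. Weak convergence of the gradients is therefore strong.

We claim that each $x\in N_3(W)$ with $0<d(x)=a<1$ has a unique nearest point. Suppose that $y$ and $y'$ are two. Fix $r\in(a,1)$, and take the two discs of radius $r$ with $y,y'$ on their boundaries. Their intersection meets the perpendicular bisector of $yy'$ in a compact subset of the open disc $B(x,a)$. This remains true if we enlarge and perturb them slightly.

By property 1, for large $n$ we can choose the perturbations so that each disc meets $\Sigma_n$ in a connected set. Each disc then contains an arc of $\Sigma_n$ joining given points $y_n\to y$ and $y_n'\to y'$. By property 3 these arcs coincide. The common arc crosses the bisector in a fixed compact subset of $B(x,a)$. This contradicts $d_n(x)\to a$ and proves the claim.

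Hence $d$ is $C^1$ where $0<d<1$. Following its gradient until $d=1$, and using density, we get $1-d=d(\cdot,\{d\ge1\})$ on $N_2(W)$. Distance functions are locally semiconcave away from their zero sets. Applying this to $d$ and to $1-d$ shows that $\nabla d\in BV_{\rm loc}(W)$.

Jumps occur only where $d\in\{0,1\}$. These points are extrema of $d$, so the common tangential component of the traces vanishes and $v^+=-v^-$. By (5), every even entropy has zero production. □

## B Proof of Lemma 7

Consider a sequence of layouts in which $Q$ is flat and $\mu_n(20Q)\to0$. By Lemma 6, we may pass to a limit $d$ on $9Q$. We may also assume that $m_n\to m$ uniformly on $2Q$.

By (Z1) and (Z3), the limit $q$ is $4$-Lipschitz on $2Q$. Since it is flat and $\eta$ is small, it has a Lipschitz square root within $1/100$ of $m$. This unit field is constant in its own direction, so it is curl-free. Write it as $\nabla u$.

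Since $\nabla d=\pm\nabla u$ almost everywhere, locally $d=G(u)$ with $|G'|=1$ almost everywhere and $0\le G\le1$. The function $G$ is $C^1$ where $0<G<1$, so it is a translate of the sawtooth $d(\cdot,2\mathbb Z)$. Therefore

$$\exp(i\pi\sigma d)=c\,\exp(i\pi u)\quad\text{on }2Q$$

for a constant $c$. For the limit, (3) gives $z\neq0$ and $|\omega-\nabla u|\le C\tau$ on $Q$ when $\tau$ is small, with $C$ absolute. Fix $\tau$ so that also $C\tau<\epsilon/2$.

Strong convergence of $\nabla d_n$ gives $\sigma_n\to\sigma$ in measure. Hence $v_n\to\nabla u$ in $L^1(Q)$ and $z_n\to z$ in $C^1(Q)$. All the conclusions hold for large $n$ along the subsequence. There is thus no sequence of counterexamples with $\mu_n(20Q)\to0$, and a suitable $\epsilon'$ exists. □

## C Proof of Lemma 8

We may assume that $\delta$ is below a small constant depending on $\gamma$, since otherwise the result is trivial. We work in rescaled coordinates, in which the former unit squares have side $a=1/\rho$. Let the bad squares have centers $x_i$ and sides $r_i$.

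**Step 1: orientation.** The dyadic square of side one containing the center of $D$ is flat. Hence $q_1$ has a continuous square root $m_1$ on $3D$. Continue it to a square root $m_s(y)$ of $q_s(y)$ as $s$ decreases, for as long as $|q_s(y)|>1/2$. This root is jointly continuous on its domain.

Suppose that $x\in2D$ and $s\in[a,1]$, and that the dyadic squares containing $x$ with sides in $[s,1]$ are flat. Then $m_s$ is defined on $B(x,3s)\cap3D$. Moreover, for some unit vector $\mathbf n$,

$$|m_s-\mathbf n|\le C\eta\ \text{ there},\qquad \operatorname{avg}_{B(x,4s)}|q-\mathbf n^2|\le C\eta, \tag{6}$$

with $C$ absolute.

Let $G$ be the union of the squares of side $a$ that meet $2D$ and lie in no bad square. With $m=m_a$, Lemma 7 applies to each of them. It gives a single curl-free field $\omega$ near $G$. Outside $G$, let $v$ be any measurable square root of $q$.

**Step 2: a potential.** Let $\chi_i$ be a $1/r_i$-Lipschitz cutoff that vanishes on $B(x_i,r_i)$ and equals one outside $B(x_i,2r_i)$. Put $\chi=\min_i\chi_i$ and

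$$P(x)=\sum_i\frac{r_i}{r_i+|x-x_i|}.$$

On $2D$ we have $1-\chi\le3P$ and

$$|\operatorname{curl}(\chi\omega)|\le2\sum_ir_i^{-1}\mathbf 1_{B(x_i,2r_i)}.$$

Extend this curl by zero and convolve it with $x^\perp/(2\pi|x|^2)$. The result is a continuous field with the same curl, bounded by $CP$. Subtracting it from $\chi\omega$ gives $U_0\in C^1(2D)$ with

$$|\nabla U_0-\chi\omega|\le CP,\qquad \big||\nabla U_0|-1\big|\le\epsilon+CP. \tag{7}$$

**Step 3: smoothing near the bad squares.** Place a mass $r_i^\gamma$ at each $x_i$. Fix a small $\kappa>0$ depending on $\gamma$, and call a disc of radius $s$ *heavy* if its mass exceeds $\kappa s$. Vitali's lemma gives disjoint heavy discs $B(y_j,t_j)$ such that each heavy disc lies in some $B(y_j,5t_j)$. Note that $\sum t_j\le\delta/\kappa$. Put

$$r(x)=\max_j\,(6t_j-|x-y_j|)_+ ,$$

with $r=0$ if there are no heavy discs. This function is $1$-Lipschitz and is at most $1/2$.

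Fix $x\in\bar D$ and write $r=r(x)$. No disc $B(x,s)$ with $s\ge r$ is heavy, so

$$\sum_{x_i\in B(x,s)}r_i\le(\kappa s)^{1/\gamma}.$$

Summing over dyadic annuli and using $\gamma<1$ gives

$$\operatorname{avg}_{B(x,r)}P\le C\sum_i\frac{r_i}{r+|x-x_i|}\le C\kappa. \tag{8}$$

If $r=0$, the same bound holds for $P(x)$.

Suppose that $r>0$. A bad square of side $t\ge r$ containing $x$ would make $B(x,t)$ heavy. Thus (6) holds with $s=\max\{r,a\}$. We claim that $|m-\mathbf n|\le1/100$ on $G\cap B(x,r)$, outside a set of area at most $C\eta r^2$ with $C$ absolute.

For $r\le a$ this follows from (6). For $r>a$, discard the points where the Hardy–Littlewood maximal function of $|q-\mathbf n^2|\mathbf 1_{B(x,2r)}$ exceeds $1/100$. Their area is at most $C\eta r^2$. At any remaining point $y$, we have $|q_t(y)-\mathbf n^2|\le1/100$ for all $t\in[a,r]$. Hence $m_t(y)$ stays on the branch near $\mathbf n$, which proves the claim.

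Combining the claim with Lemma 7, (7), and (8), we obtain for small $\eta$ and $\kappa$

$$\operatorname{avg}_{B(x,r)}|\nabla U_0-\mathbf n|\le\tfrac1{10}. \tag{9}$$

On $\bar D$, define

$$U(x)=\operatorname{avg}_{|y|<1}U_0(x+r(x)y),\qquad Y(x)=\operatorname{avg}_{|y|<1}\nabla U_0(x+r(x)y).$$

The field $Y$ is continuous, and $|Y|\ge9/10$. Put $g=1/5$ where $r>0$, and $g=\epsilon+CP\le1/5$ where $r=0$.

Along a unit-speed curve $\Gamma$, the derivative of $U$ is almost everywhere

$$Y\cdot\Gamma'+(r\circ\Gamma)'\operatorname{avg}_{|y|<1}\,y\cdot\nabla U_0(\Gamma+ry).$$

The second term vanishes where $r=0$. By (9), its absolute value is at most $1/10$ elsewhere. So $U$ changes at rate at most $1+g$ along every curve, and it increases at rate at least $1-g$ along integral curves of $Y/|Y|$. Also, $\int_DP\le C\delta$ and $|\{r>0\}|\le C\delta$. Lemma 7 and (7) therefore give

$$\int_D|\nabla U-v|\le C\delta. \tag{10}$$

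**Step 4: almost straight rays.** Integral curves exist by Peano's theorem. The function $U$ is $6/5$-Lipschitz and increases along them at rate at least $4/5$. Every subarc therefore has length at most $3/2$ times its chord. In particular, these curves reach $\partial D$ in both directions, and they have length at most $3t$ in any disc of radius $t$.

Along such a curve, and also along any segment in $D$,

$$\int g\,ds\le C\Big(\epsilon+\sum_ir_i\log\frac2{r_i}+\sum_jt_j\Big)\le C\delta .$$

Consequently,

$$|U(x)-U(y)|\le|x-y|+C\delta\qquad(x,y\in\bar D), \tag{11}$$

and each $x\in D$ has points $x^\pm\in\partial D$ with

$$\pm\big(U(x^\pm)-U(x)\big)\ge|x^\pm-x|-C\delta. \tag{12}$$

**Step 5: an exact solution.** Define

$$V(x)=\max_{y\in\partial D}\,\big(U(y)-|x-y|\big).$$

By (11) and (12), $|U-V|\le C\delta$. Moreover, $|\nabla V|=1$ almost everywhere, and $V+2|x|^2$ is convex on $\frac34D$. Hence $\|\nabla V\|_{BV(D/2)}\le C$.

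If $y$ is a maximizer for $x\in D/2$, then (11) and (12) give

$$|y-x^-|\ge|y-x|+|x-x^-|-C\delta.$$

Thus the direction of $y-x$ is within $C\sqrt\delta$ of the direction of $x-x^-$. The traces of $\nabla V$ are directions to maximizers, so every jump in $D/2$ has size at most $C\sqrt\delta$. By (5) and the $BV$ bound,

$$|\operatorname{div}\Phi(\nabla V)|(D/2)\le C\delta. \tag{13}$$

For a bounded $BV$ field $\Psi$ with compact support in $D/2$, integration by parts and (10) give

$$\Big|\int\Psi\cdot(v-\nabla V)\Big|\le C\delta\,\big(\|\Psi\|_\infty+\|\Psi\|_{BV}\big). \tag{14}$$

Take $\Psi$ to be $\nabla V$ times a nonnegative cutoff equal to one on $D/4$. Since $|v-\nabla V|^2=2\nabla V\cdot(\nabla V-v)$, we get $\int_{D/4}|v-\nabla V|^2\le C\delta$. This proves the first two assertions with $\tilde q=(\nabla V)^2$.

Finally, extend $\Phi$ smoothly to the plane and write

$$\Phi(\sqrt q)=\Phi(v)=\Phi(\nabla V)+D\Phi(\nabla V)(v-\nabla V)+\mathcal O(|v-\nabla V|^2).$$

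Test this against $\nabla\zeta$. The first term is controlled by (13), the second by (14) with $\Psi=D\Phi(\nabla V)^{\mathsf T}\nabla\zeta$, and the third by the $L^2$ bound. Each contributes at most $C\delta\|\zeta\|_{C^2}$. □
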